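\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Hcal}{\mathcal{H}}
\DeclareMathOperator{\trace}{trace}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\begin{document}
\title{Consensus Time and the Leading Eigenvalues of the Gramian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sarkar, Roozbehani and Dahleh bounded the convergence time of an $n$--node
consensus network, up to a constant, by $n$ times the largest eigenvalue of the
gramian of its projection. We replace this quantity by the sum of the
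$\lceil\log_2 n\rceil$ largest eigenvalues. The bound holds for every time
invariant network with a primitive stochastic matrix, and needs no symmetry,
reversibility, self loops or knowledge of the invariant distribution. Together
with the known lower bound by the mean eigenvalue, it is optimal for every gramian
spectrum: up to absolute constant factors, each spectrum belongs both to a network
attaining the upper bound and to one attaining the lower bound. A weighted version
refines, up to a constant, the mixing time bounds of Fill and Paulin for
nonreversible Markov chains.
\end{abstract}

\section{Introduction}
This paper determines how much the eigenvalues of a consensus network's gramian
say about its convergence time. Let $A$ be a primitive stochastic matrix of
dimension $n$, with invariant distribution $\pi$ and convergence time $t_A$.
Projecting out the consensus direction leaves a stable network, whose gramian $P$
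measures the energy produced by a shock. Sarkar, Roozbehani and
Dahleh~\cite[Theorem~2]{srd} proved that
\begin{equation}\label{old}
\trace(P)/n=O(t_A),\qquad t_A=O(n\|P\|_2),\qquad
\|P\|_2=O\Big(\frac{\pi_{\max}}{\pi_{\min}}\,t_A\Big),
\end{equation}
with a refinement of the first estimate when the rows of $A$ are entrywise close.
They left open whether these bounds can be tightened for general topologies, and
whether a projection adapted to $\pi$ does better.

Gramian based measures of robustness have a large literature. The $\Hcal_2$--norm
is studied for directed consensus networks in~\cite{ysl}, and its growth with the
dimension of a stable network in~\cite{anr}. For reversible networks, weighted
noise amplification can be expressed through hitting times~\cite{jo}. Bounds by
effective resistance are extended to nonreversible networks in~\cite{ys}. These
works estimate the gramian from the network, whereas we use the gramian to
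estimate the convergence time.

General spectral bounds on convergence time are mainly of two kinds. The first
multiplies a single relaxation time by $\log(1/\pi_{\min})$. This includes the
classical reversible bound~\cite{lp}, Fill's bound by the second singular
value~\cite{fill} and Paulin's bound by the pseudo spectral gap~\cite{paulin}.
Chatterjee~\cite{chatterjee} and Eberle and L\"orler~\cite{el} have since
characterized the averaged and unaveraged $L^2$ relaxation times by singular value
gaps. The second kind pays for all $n-1$ modes. A reversible chain converges
within a constant times the sum of all its absolute relaxation
times~\cite[Theorem~1.4]{jerison}. Without reversibility, bounds that use only the
eigenvalues of $A$~\cite{jerison,srw} cannot be of order below $n$, even when all
nontrivial eigenvalues vanish~\cite[Example~2.4]{jerison}.

Our main result, for the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $P$, is
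the right half of
\[
\frac1{6n}\sum_{i=1}^{n}\lambda_i\;\le\;t_A\;\le\;
700\sum_{i=1}^{\lceil\log_2n\rceil}\lambda_i .
\]
The left half is the first estimate in~\eqref{old}. A routine Lyapunov argument
already lowers $n\lambda_1$ to $\lambda_1\log n$ (Remark~\ref{lyap}). The new
point is that each of the $\log n$ terms can be charged to a different eigenvalue,
even if $A$ is far from normal. We also show that both halves are attained, up to
constants, for every prescribed spectrum. When $\pi$ is known, a weighted gramian
gives two-sided bounds without the ratio $\pi_{\max}/\pi_{\min}$, and these refine
the upper bounds of~\cite{fill,paulin}.

The proof combines two existing tools. Bounding matrix powers through polynomials
that vanish on the spectrum and have controlled coefficient sums goes back to
Nikolski~\cite{nikolski}, and was applied to Markov chains in~\cite{srw}; see
also~\cite{jerison}. We use it on only $O(\log n)$ eigenvalues, grouped
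dyadically. The remaining modes are controlled by a perturbation
determinant~\cite{gk}, in the inner product defined by the gramian.

Sections~\ref{sec:notation} and~\ref{sec:prelim} fix the notation and the model.
Section~\ref{sec:main} states the bounds. Section~\ref{sec:examples} constructs
the extremal networks and compares the bounds on examples, and
Section~\ref{sec:conclusion} concludes. The main proofs are in the Appendix.

\section{Mathematical Notation}\label{sec:notation}
\textbf{Matrix Theory:} We write $\one$ for the vector of ones, $e_j$ for the
coordinate vectors, and $Q=I-\one\one^T/n$. A vector norm and the operator norm it
induces share a symbol. The spectral radius of $X$ is $\rho(X)$. Its eigenvalues
$\mu_i(X)$ are listed by decreasing modulus and its singular values $\sigma_i(X)$
in decreasing order; both lists are padded with zeros. The inequalities of Weyl
and Horn~\cite[Section~3.3]{hj} give, for all $i,h\ge1$,
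\begin{equation}\label{weyl}
\prod_{j\le i}|\mu_j(X)|^h\le\prod_{j\le i}\sigma_j(X^h)\le\prod_{j\le i}\sigma_j(X)^h,
\qquad
\sum_{j\le i}\sigma_j(X^h)^2\le\sum_{j\le i}\sigma_j(X)^{2h}.
\end{equation}
The sum of the $i$ largest singular values is a norm, the Ky Fan norm.

\textbf{Order Notation:} All constants in $O(\cdot)$, $\Omega(\cdot)$ and
$\Theta(\cdot)$ are absolute. Numerical constants are not optimized.

\textbf{Graph Theory:} A Laplacian is a symmetric matrix with zero row sums and
nonpositive off-diagonal entries.

\textbf{Polynomials:} For $f(z)=\sum_jf_jz^j$ let $\|f\|_W=\sum_j|f_j|$. This norm
is submultiplicative. If $\|X\|\le1$ in some operator norm, then
$\|f(X)\|\le\|f\|_W$ in that norm.

\section{Preliminaries}\label{sec:prelim}
We use the model of~\cite{srd}. After an initial shock, the state evolves by
$x(k+1)=Ax(k)$.

\begin{assumption}\label{prim}
The network matrix $A$ has dimension $n\ge2$, does not depend on time, and is row
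stochastic and primitive.
\end{assumption}

Then $A^k\to\one\pi^T$ geometrically, where $\pi$ is a positive probability
vector.

\begin{definition}
The $\epsilon$--convergence time is
$t_A(\epsilon)=\min\{k\ge0:\|A^k-\one\pi^T\|_\infty<\epsilon\}$, and
$t_A=t_A(1/2)$.
\end{definition}

Since $\|I-\one\pi^T\|_\infty\ge1$, we have $t_A\ge1$.

\begin{definition}
For $\rho(M)<1$, the gramian $P(M)=\sum_{k\ge0}M^k(M^k)^T$ is the solution of
$MPM^T+I=P$. We write $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues of
$P(QA)$, and $\lambda^\pi_1\ge\dots\ge\lambda^\pi_n$ for those of $P(\tilde A)$,
where
\[
\tilde A=D^{1/2}(A-\one\pi^T)D^{-1/2},\qquad D=\operatorname{diag}(\pi).
\]
\end{definition}

\section{Convergence Time from the Gramian Spectrum}\label{sec:main}
We first express the convergence time and both gramians through one operator, and
then state the bounds.

\subsection{Projected Dynamics and Energy}
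Let $V=\{u\in\mathbb C^n:\one^Tu=0\}$. This space is invariant under $A^T$, and we
let $B$ be the restriction of $A^T$ to $V$. For a positive probability vector $w$
and $u\in V$, put
\[
|u|_w^2=\sum_i\frac{|u_i|^2}{w_i},\qquad \Ecal_w(u)=\sum_{k\ge0}|B^ku|_w^2 .
\]
By the Cauchy--Schwarz inequality and $\|u\|_2\le\|u\|_1$,
\begin{equation}\label{norms}
\|u\|_1^2\le|u|_w^2\le\|u\|_1^2/w_{\min}.
\end{equation}

\begin{proposition}\label{basic}
We have $\|B\|_1\le1$ and
\begin{equation}\label{dob}
\|B^k\|_1\le\|A^k-\one\pi^T\|_\infty\le2\|B^k\|_1 .
\end{equation}
The eigenvalues of the form $\Ecal_w$ relative to $|\cdot|_w^2$ are
$\lambda_1,\dots,\lambda_{n-1}$ if $w=\one/n$, and
$\lambda^\pi_1,\dots,\lambda^\pi_{n-1}$ if $w=\pi$. Moreover
$\lambda_n=\lambda_n^\pi=1$.
\end{proposition}
\begin{proof}
The first claim holds because $A$ is stochastic. For~\eqref{dob}, note that
$B^ku=(A^k-\one\pi^T)^Tu$ on $V$, and that row $j$ of $A^k-\one\pi^T$ is the
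transpose of $B^k(e_j-\pi)$.

The matrix $(QA)^T$ equals $B$ on $V$ and annihilates $\one$. Hence
$u^*P(QA)u=\sum_k\|B^ku\|_2^2$ on $V$, and $P(QA)\one=\one$. Similarly
$\tilde A^TD^{-1/2}u=D^{-1/2}Bu$ on $V$, and $\tilde A^T$ annihilates
$D^{1/2}\one$, which is orthogonal to $D^{-1/2}V$. Both gramians dominate $I$, so
their least eigenvalue is $1$.
\end{proof}

\subsection{The Main Bound}
\begin{theorem}\label{main}
Let $A$ satisfy Assumption~\ref{prim} and let $r=\lceil\log_2n\rceil$. Then
\[
\frac1{6n}\sum_{i=1}^n\lambda_i\le t_A\le700\sum_{i=1}^r\lambda_i .
\]
Further, for $0<\epsilon\le1/2$,
\[
t_A(\epsilon)\le700\Big(\sum_{i=1}^r\lambda_i+\lambda_1\log_2\frac1\epsilon\Big).
\]
\end{theorem}

The proof is in Section~\ref{sec:proof}. By H\"older's inequality, every Schatten
norm of the gramian bounds the convergence time:
\begin{equation}\label{schatten}
t_A\le700\,r^{1-1/p}\,\|P(QA)\|_{S_p},\qquad1\le p\le\infty .
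\end{equation}
Also, if $\lambda_i\le C\lambda_1i^{-a}$ for all $i\le r$ and some $a>1$, then
$t_A/\lambda_1$ is bounded above in terms of $C$ and $a$ alone.

\begin{remark}\label{lyap}
The case $p=\infty$ is elementary. For uniform $w$ we have
$\Ecal_w(Bu)=\Ecal_w(u)-|u|_w^2\le(1-1/\lambda_1)\Ecal_w(u)$. Since $\|B^ku\|_1$
is nonincreasing in $k$, \eqref{norms} gives
$\|B^{k+\lceil\lambda_1\rceil}\|_1^2\le ne^{-k/\lambda_1}$, and so
$t_A=O(\lambda_1\log n)$. Section~\ref{sec:tv} shows that the stronger bound of
Theorem~\ref{main} depends on time invariance.
\end{remark}

\subsection{Networks with Known Invariant Distribution}
The projection $I-\one\pi^T$ was proposed in~\cite{srd} as a route to tighter
bounds. The matrix $\tilde A$ is the resulting projected network, in coordinates
weighted by $\pi$.

\begin{theorem}\label{weighted}
Let $A$ satisfy Assumption~\ref{prim} and let
$r_\pi=\min\{n-1,\lceil\log_2(1/\pi_{\min})\rceil\}$. For every integer $k\ge1$,
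\[
\frac{\lambda_1^\pi}4\le t_A\le700\sum_{i=1}^{r_\pi}\lambda_i^\pi
\le700\sum_{i=1}^{r_\pi}\frac{k}{1-\sigma_i(\tilde A^k)^2},
\]
where a zero denominator makes the last sum infinite.
\end{theorem}

This is also proved in Section~\ref{sec:proof}. If every term of the last sum is
replaced by the largest one, we recover up to a constant the bound
of~\cite{fill} for $k=1$, and that of~\cite{paulin} after minimizing over $k$. The
lower bound is a form of the lower bound in~\cite{paulin}.

\section{Examples}\label{sec:examples}
\subsection{Tightness for Every Spectrum}
By Proposition~\ref{basic}, a gramian spectrum is a nonincreasing sequence ending
in $1$. Both ends of Theorem~\ref{main} are attained for every such sequence.

\begin{theorem}\label{tight}
Let $n\ge2$, $r=\lceil\log_2n\rceil$ and $\ell_1\ge\dots\ge\ell_n=1$. There are
networks $A^+$ and $A^-$ satisfying Assumption~\ref{prim}, with $A^+$ symmetric,
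such that both have $\lambda_i=\Theta(\ell_i)$ for all $i$, and
\[
t_{A^+}(\epsilon)=\Theta\Big(\sum_{i=1}^r\ell_i+\ell_1\log\frac1\epsilon\Big)
\quad(0<\epsilon\le1/2),\qquad
t_{A^-}=\Theta\Big(\frac1n\sum_{i=1}^n\ell_i\Big).
\]
\end{theorem}

\begin{proof}
We use a classical way of prescribing a spectrum~\cite{pm,soules}. Let $F$ be a
set of $b$ nodes, and let $0=a_0<a_1\le\dots\le a_{b-1}$. Choose nested sets
$F=H_1\supset H_2\supset\cdots$ with $|H_j|=b+1-j$. The orthogonal projection
$Q_j$ onto the zero-sum vectors supported on $H_j$ is a Laplacian. Hence
\begin{equation}\label{soules}
\sum_{j=1}^{b-1}(a_j-a_{j-1})Q_j
\end{equation}
is a Laplacian supported on $F$. Its eigenvalues on the zero-sum vectors supported
on $F$ are $a_1,\dots,a_{b-1}$, and its diagonal entries are at most $a_{b-1}$. In
both constructions we call $\gamma_i=1/(8\ell_i)$ the rates.

\medskip\noindent\textbf{The slow network.}
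Let $m=\max\{1,\lfloor\log_2n\rfloor-1\}$, so that $m\le r\le3m$. Split the nodes
into layers $F_0,\dots,F_m$ with $|F_j|=2^j$ for $j<m$. Then $|F_m|\ge n/2$ and
the sizes are nondecreasing. For $1\le j\le m$, join every node of $F_{j-1}$ to
every node of $F_j$ by an undirected edge of weight $\gamma_j/|F_j|$. Distribute
$\gamma_{m+1},\dots,\gamma_{n-1}$ among the layers, giving $|F_j|-1$ of them to
$F_j$, and add the corresponding Laplacians~\eqref{soules}. Let $L$ be the total
Laplacian.

On zero-sum vectors supported on one layer, the Laplacian of the edges between
layers acts as a scalar in $[0,2\gamma_m]$. These vectors therefore supply an
eigenvalue of $L$ in $[\gamma_i,3\gamma_i]$ for each $m<i<n$.

Their orthogonal complement consists of the vectors $f$ with a constant value $f_j$
on each $F_j$. Put $y_j=2^{(j-1)/2}(f_{j-1}-f_j)$. Then
\[
f^TLf=\sum_{j=1}^m\gamma_jy_j^2,\qquad
\tfrac14\|y\|_2^2\le\|Qf\|_2^2\le12\|y\|_2^2 .
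\]
For the lower estimate, sum
$y_j^2\le2|F_{j-1}|(f_{j-1}-\bar f)^2+2|F_j|(f_j-\bar f)^2$ over $j$, where
$\bar f$ is the mean of $f$. For the upper one, use
\[
\|Qf\|_2^2\le\sum_{j<m}2^j(f_j-f_m)^2,\qquad
2^{j/2}(f_j-f_m)=\sum_{i>j}2^{-(i-1-j)/2}y_i,
\]
together with Young's convolution inequality and $(1-2^{-1/2})^{-2}<12$.

By the Courant--Fischer theorem, the nonzero eigenvalues
$\xi_1\le\dots\le\xi_{n-1}$ of $L$ thus satisfy
$\gamma_i/12\le\xi_i\le4\gamma_i\le1/2$. So $A^+=I-L$ is symmetric, stochastic and
irreducible, with positive diagonal, and for $i<n$
\[
\lambda_i=\frac1{1-(1-\xi_i)^2}\in[\ell_i,64\ell_i].
\]

Let $\phi$ equal $\sum_{i=1}^j1/\gamma_i$ on $F_j$. A row indexed by $F_{j-1}$ puts
mass $\gamma_j$ on $F_j$, so $A^+\phi\le\phi+\one$ entrywise. At time $t=t_{A^+}$,
the row of $(A^+)^t$ indexed by the node $o\in F_0$ puts mass at least $1/4$ on
$F_m$. Therefore
\[
t\ge\big((A^+)^t\phi\big)_o\ge2\sum_{i\le m}\ell_i\ge\frac23\sum_{i\le r}\ell_i .
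\]
Also $\|(A^+)^k-\one\one^T/n\|_\infty\ge(1-\xi_1)^k\ge e^{-k/\ell_1}$, so
$t_{A^+}(\epsilon)\ge\ell_1\ln(1/\epsilon)$. Theorem~\ref{main} gives the matching
upper bound.

\medskip\noindent\textbf{The fast network.}
Let $T=\frac1n\sum_i\ell_i$, and let $p$ be the number of indices with
$\ell_i>4T$. For $1\le i\le p$ take a leader $o_i$ and a set $F_i$ of
$b_i=\lfloor\ell_i/(4T)\rfloor$ followers, all disjoint. This uses at most
$2\sum_ib_i\le n/2$ nodes. Let $F_0$ be the set of remaining nodes. Distribute
$\gamma_{p+1},\dots,\gamma_{n-1}$, giving $|F_0|-1$ of them to $F_0$ and $b_i$ to
$F_i$. All these rates are at least $4\delta$, where $\delta=1/(128T)$.

For $i\ge1$ set aside the smallest rate $\kappa_i$ given to $F_i$, and put
$\kappa_0=0$. Let $L_i$ be the Laplacian~\eqref{soules} on $F_i$ built from its
remaining rates. Form a stochastic matrix $A_0$ from $I-\sum_iL_i$ by moving mass
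$\kappa_i$ from the diagonal to column $o_i$ in every row indexed by $F_i$,
$i\ge1$. Set
\[
A^-=\theta A_0+(1-\theta)\one\one^T/n,\qquad\theta=\sqrt{1-\delta}.
\]
This matrix is positive, and $B=\theta A_0^T$ on $V$. Hence
$\|B^k\|_1\le\theta^k$ and $t_{A^-}=O(T)$.

It remains to compare the energy $\sum_k\|B^ku\|_2^2$ with $\|u\|_2^2$ for real
$u\in V$. Let $\alpha_i$ be the sum of $u$ over $F_i$. For $i\ge1$ let
$\eta_i=u_{o_i}$ and $\beta_i=\alpha_i+\eta_i$, so that
$\alpha_0=-\sum_i\beta_i$. Let $c_j$ be the coordinate of $u$ along the unit
eigenvector, of the relevant $L_i$, that belongs to the rate $\gamma_j$. These
eigenvectors are chosen orthonormal. Then
\begin{equation}\label{split}
\|u\|_2^2=\sum_jc_j^2+\frac{\alpha_0^2}{|F_0|}
+\sum_{i\ge1}\Big(\frac{\alpha_i^2}{b_i}+\eta_i^2\Big).
\end{equation}
By Cauchy--Schwarz, $\alpha_0^2/|F_0|\le\sum_i\beta_i^2/b_i$. Also
$\alpha_i^2/b_i+\eta_i^2=\Theta(\beta_i^2/b_i+\eta_i^2)$. So $\|u\|_2^2$ is
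comparable to the sum of the squares of the $n-1$ free coordinates
$c_j$, $\eta_i$, $\beta_i/\sqrt{b_i}$.

The map $A_0^T$ fixes $\alpha_0$ and each $\beta_i$. It multiplies $\alpha_i$ by
$1-\kappa_i$, and a coordinate $c_j$ belonging to $F_i$ by $1-\gamma_j-\kappa_i$.
We apply~\eqref{split} to $B^ku$ and sum over $k$. Since
$\kappa_i,\delta\le\gamma_j$, the coordinate $c_j$ contributes
$\Theta(\ell_jc_j^2)$. The term in $\alpha_0$ contributes
$\alpha_0^2/(\delta|F_0|)=O(T\sum_i\beta_i^2)$. The $i$th term of the last sum
contributes
\[
\frac{\beta_i^2}{\delta}-\frac{2\alpha_i\beta_i}{1-\theta^2(1-\kappa_i)}
+\frac{(1+1/b_i)\,\alpha_i^2}{1-\theta^2(1-\kappa_i)^2}.
\]
The last two denominators lie in $[\kappa_i,9\kappa_i/4]$, and
$\delta\le\kappa_i/4$. So the squared off-diagonal entry of this form is at most
$9/16$ of the product of its diagonal entries. The form is therefore
\[
\Theta(T\beta_i^2+\alpha_i^2/\kappa_i)=\Theta(T\beta_i^2+\eta_i^2/\kappa_i),
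\]
where the equality uses $1/\kappa_i=O(T)$.

In the free coordinates, the energy is thus comparable to a diagonal form with
coefficients $\ell_j$, $1/\kappa_i$ and $Tb_i=\Theta(\ell_i)$. Up to constants,
these are $\ell_1,\dots,\ell_{n-1}$, each occurring once. The Courant--Fischer
theorem gives $\lambda_i=\Theta(\ell_i)$, and Theorem~\ref{main} then gives
$t_{A^-}=\Omega(T)$.
\end{proof}

Consequently the Ky Fan norm in Theorem~\ref{main} is, up to a constant, the
smallest unitarily invariant robustness measure that bounds the convergence time.
Indeed, let $\Phi$ be a unitarily invariant norm with $t_A\le\Phi(P(QA))$ for all
networks of dimension $n$. Given $A$, build $A^+$ with $\ell_i=\lambda_i$. Then
\[
\frac23\sum_{i\le r}\lambda_i\le t_{A^+}\le\Phi(P(QA^+))\le64\,\Phi(P(QA)).
\]
Taking $\ell_1=\dots=\ell_r=n$ and all other $\ell_i=1$ also shows that the factor
$r^{1-1/p}$ in~\eqref{schatten} has the optimal order for every $p$.

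\subsection{Comparison with Earlier Bounds}
\textbf{Cycle Network.} The lazy cycle has $\lambda_i=\Theta(n^2/i^2)$. The upper
bound in~\eqref{old} is $O(n^3)$, and that of Remark~\ref{lyap} is
$O(n^2\log n)$. Theorem~\ref{main} gives the correct order $n^2$.

\textbf{A Nonnormal Network.} Let $m\ge2$, and let $R$ be the walk on $\{0,1\}^m$
that deletes the first bit and appends a uniform bit. Let $C$ be the two-state
chain that switches with probability $m^{-2}$. Take $A=R\otimes C$, so that
$n=2^{m+1}$. The vector $\one\otimes(1,-1)^T$ has gramian eigenvalue
$\Theta(m^2)$. On its orthogonal complement in $V$ we have $\|B\|_2\le1$ and
$B^m=0$, so the other eigenvalues are at most $m$. As $\pi$ is uniform,
Theorem~\ref{weighted} gives $t_A=\Theta(m^2)$. Here Fill's bound is infinite,
Paulin's has order $m^3$, and the trace of the gramian is at least $2^{m+1}$.

\textbf{Flocking Networks.} It is argued in~\cite{srd} that the factor $n$
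in~\eqref{old} is needed, on the basis of an estimate $\|P(QA)\|_2=O(n^2)$ for
simple random walks on undirected graphs. That estimate does not hold in general.
Evaluating the energy at an eigenvector of $B$ gives
$\lambda_1\ge1/(1-\rho(B)^2)$, which is $\Omega(n^3)$ for barbell
graphs~\cite{actt}. So there is no conflict with Theorem~\ref{main}.

\subsection{Time Varying Networks}\label{sec:tv}
The upper bound of Theorem~\ref{main} fails for periodic networks. Let $n=2^m$.
For $0\le j\le m$, let $E_j$ average separately over $\{1,\dots,2^j\}$ and over
its complement. Let $(A_k)_{k\in\mathbb Z}$ run cyclically through
$E_m,E_{m-1},\dots,E_0$, using each for $N\ge m$ consecutive steps. The gramians
are
\[
P_k=I+\sum_{j\ge1}(QA_{k-1}\cdots A_{k-j})(QA_{k-1}\cdots A_{k-j})^T .
\]
We have $QE_j=E_jQ=\phi_j\phi_j^T$, where $\phi_m=0$ and, for $j<m$, $\phi_j$ is
the centered and normalized indicator of $\{1,\dots,2^j\}$. Since
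$(\phi_j^T\phi_{j+1})^2\le1/2$, each $P_k-I$ has rank at most one and norm at most
$2N$. The $m$ largest eigenvalues of $P_k$ therefore sum to at most $3N$. Yet the
first row of $E_0^N\cdots E_{m-1}^N$ is uniform on half of the nodes, so this
window of $N\log_2n$ steps does not reach consensus.

\section{Conclusions}\label{sec:conclusion}
For time invariant primitive networks, and up to absolute constants, the
convergence time lies between the mean of all gramian eigenvalues and the sum of
the largest $\lceil\log_2n\rceil$. Both ends are attained for every spectrum, so
the orders of magnitude of the eigenvalues give no better bounds. Sharper
estimates need other information, such as the invariant distribution or the
eigenvectors of the gramian. We have not determined the best constants.

\section{Appendix}
\subsection{Auxiliary Results}
The first proposition removes $d$ small eigenvalues with a polynomial of degree
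$2d$ that is close to a monomial.

\begin{proposition}\label{poly}
Let $\nu_1,\dots,\nu_d\in\mathbb C$ satisfy $|\nu_i|\le1/48$. There is a
polynomial $f$ with $\|f\|_W\le8^{-d}$ such that $\prod_i(z-\nu_i)$ divides
$z^{2d}-f(z)$.
\end{proposition}
\begin{proof}
Let $a(y)=\prod_i(1-\nu_iy)$, and let $c(y)$ be the Taylor polynomial of order $d$
of $1/a(y)$ at $0$. Then $ac=1-e$, where $e$ contains only the powers
$y^{d+1},\dots,y^{2d}$. The coefficients of $ac$ are bounded in modulus by those
of the series
\[
\Big(\frac{1+y/48}{1-y/48}\Big)^d,
\]
which equals $2^d$ at $y=16$. Hence $\|e\|_W\le2^d16^{-d}$. Take
$f(z)=z^{2d}e(1/z)$. Then $z^{2d}-f(z)$ is the product of
$z^da(1/z)=\prod_i(z-\nu_i)$ and the polynomial $z^dc(1/z)$.
\end{proof}

The second shows that $d$ large singular values can delay the decay of a
contraction with small eigenvalues by only $O(d)$ steps, whatever the dimension.

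\begin{proposition}\label{rank}
Let $d\ge1$, and let $X$ act on a finite dimensional complex Hilbert space, with
$\|X\|\le1$, $\rho(X)\le1/48$ and $\sigma_{d+1}(X)\le1/48$. Then
$\|X^{5d}\|\le2\cdot8^{-d}$.
\end{proposition}
\begin{proof}
By the singular value decomposition, $X=X_0+X_1$ with $\|X_0\|\le1/48$,
$\|X_1\|\le1$ and $\operatorname{rank}X_1\le d$. For $|z|\le24$ we have
$\|(I-zX_0)^{-1}\|\le2$ and
\[
I-zX=(I-zX_0)(I-K(z)),\qquad K(z)=z(I-zX_0)^{-1}X_1 .
\]
Since $24\rho(X)<1$, the analytic function $\Delta(z)=\det(I-K(z))$ has no zero in
this disc. Also $\Delta(0)=1$.

The operator $K$ has rank at most $d$ and norm at most $48$, and
$\sigma_j(I-K)\le1+\sigma_j(K)$. So every product of singular values of $I-K$ with
distinct indices is at most $49^d$. Taking all of them, and then all but the
smallest, gives
\[
|\Delta|\le49^d,\qquad\|(I-K)^{-1}\|\le49^d/|\Delta| .
\]
The function $\log(49^d/|\Delta|)$ is thus nonnegative and harmonic on the disc.
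By Harnack's inequality, its values on $|z|=8$ are at most $(24+8)/(24-8)=2$ times
its value at $0$. On this circle, therefore,
\[
\|(I-zX)^{-1}\|\le2\cdot49^{2d}\le2\cdot8^{4d}.
\]
Cauchy's estimate for the coefficient of $z^{5d}$ finishes the proof.
\end{proof}

\subsection{Proof of Theorems~\ref{main} and~\ref{weighted}}\label{sec:proof}
We prove the two upper bounds together. Let $w=\one/n$ or $w=\pi$. In Steps 1--5,
$\lambda_1,\dots,\lambda_{n-1}$ denote the eigenvalues of $\Ecal_w$ relative to
$|\cdot|_w^2$, and $\lambda_i=1$ for $i\ge n$. Put
\[
r=\min\{n-1,\lceil\log_2(1/w_{\min})\rceil\},\qquad
S=\sum_{i\le r}\lambda_i,\qquad \tau_i=\lambda_{\lceil i/2\rceil}.
\]
For uniform $w$ this gives $r=\lceil\log_2n\rceil$.

\medskip\noindent\textbf{Step 1: the energy norm.}
Give $V$ the Hilbert norm $\|u\|_E=\Ecal_w(u)^{1/2}$. In Steps 1--3, singular
values and orthogonality refer to this norm. The identity
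$\|Bu\|_E^2=\|u\|_E^2-|u|_w^2$ gives
\[
\sigma_j(B)^2=1-1/\lambda_j\le e^{-1/\lambda_j}.
\]
In particular $\|B\|_E\le1$. Write $\mu_i=\mu_i(B)$. At least $i/2$ of the indices
$j\le i$ have $\lambda_j\le\tau_i$. By~\eqref{weyl},
\[
\max\{|\mu_i|^h,\sigma_i(B^h)\}^i\le\prod_{j\le i}\sigma_j(B)^h\le e^{-ih/(4\tau_i)} .
\]
Since $e^{-4}<1/48$, it follows that
\begin{equation}\label{small}
|\mu_i|^h\le\frac1{48}\quad\text{and}\quad\sigma_i(B^h)\le\frac1{48}
\qquad\text{whenever }h\ge16\tau_i .
\end{equation}

\medskip\noindent\textbf{Step 2: the leading eigenvalues.}
Let $q=\lceil\log_2(1/\epsilon)\rceil+1\ge2$. Let $m\ge0$ be the least integer
with $2^mq\ge r$, and put $d=2^mq$. Define the blocks
\[
G_0=\{1,\dots,q\},\qquad G_a=\{2^{a-1}q+1,\dots,2^aq\}\quad(1\le a\le m+1),
\]
and let $h_a=\lceil16\tau_{\min G_a}\rceil$. The blocks $G_0,\dots,G_m$ partition
$\{1,\dots,d\}$. The last block has $|G_{m+1}|=d$ and $\min G_{m+1}=d+1$.

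For $a\le m$, \eqref{small} allows us to apply Proposition~\ref{poly} to the
numbers $\mu_i^{h_a}$, $i\in G_a$. Let $f_a$ be the resulting polynomial, and set
\[
g(z)=\prod_{a=0}^m\big(z^{2|G_a|h_a}-f_a(z^{h_a})\big)=z^{k_1}-f(z),\qquad
k_1=2\sum_{a=0}^m|G_a|h_a .
\]
Since $z-\mu$ divides $z^h-\mu^h$, the polynomial $\prod_{i\le d}(z-\mu_i)$
divides $g$. Moreover $\sum_a8^{-|G_a|}\le\frac{15}7\,8^{-q}$, so
\begin{equation}\label{wiener}
\|f\|_W\le\prod_{a=0}^m(1+8^{-|G_a|})-1\le3\cdot8^{-q},\qquad\|g\|_W\le2 .
\end{equation}

Put $k_2=5dh_{m+1}$ and $k_3=\lceil\lambda_1\rceil$. The next two steps prove that
\begin{equation}\label{rest}
\|B^{k_2+k_3}g(B)\|_1\le4\cdot2^{-5d/2}.
\end{equation}
If $d\ge n-1$, then $g(B)=0$ by the Cayley--Hamilton theorem. So assume $d<n-1$.
Then $r\le d<n-1$, and hence $1/w_{\min}\le2^d$.

\medskip\noindent\textbf{Step 3: the remaining modes.}
By Schur triangularization, $B$ has an invariant subspace $U$ of dimension $d$ on
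which its eigenvalues are $\mu_1,\dots,\mu_d$. Let $\Pi$ be the orthogonal
projection onto $U^\perp$, and let $Y=\Pi B|_{U^\perp}$. Invariance of $U$ gives
$\Pi B^k=Y^k\Pi$ for all $k$. Thus $Y^k$ is the compression of $B^k$ to $U^\perp$,
and $\sigma_j(Y^k)\le\sigma_j(B^k)$. The eigenvalues of $Y$ are
$\mu_{d+1},\dots,\mu_{n-1}$.

By~\eqref{small} with $i=d+1$, the operator $X=Y^{h_{m+1}}$ satisfies the
hypotheses of Proposition~\ref{rank}. By Cayley--Hamilton, $g(B)$ vanishes on $U$,
so $g(B)=g(B)\Pi$. Therefore
\[
\|g(B)B^{k_2}\|_E=\|g(B)X^{5d}\Pi\|_E\le\|g\|_W\,\|X^{5d}\|_E\le4\cdot8^{-d}.
\]

\medskip\noindent\textbf{Step 4: return to the $1$--norm.}
For $u,v\in V$, the inequalities~\eqref{norms} and $\|B\|_1\le1$ give
\[
k_3\|B^{k_3}v\|_1^2\le\sum_{j=0}^{k_3-1}\|B^jv\|_1^2\le\|v\|_E^2,\qquad
\|u\|_E^2\le\lambda_1|u|_w^2\le k_3\,2^d\|u\|_1^2 .
\]
Taking $v=g(B)B^{k_2}u$ and using Step 3 proves~\eqref{rest}.

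\medskip\noindent\textbf{Step 5: the total time.}
Let $k=k_1+k_2+k_3$. Then $B^k=B^{k_2+k_3}g(B)+B^{k_2+k_3}f(B)$.
By~\eqref{dob}, \eqref{wiener}, \eqref{rest} and $d\ge q\ge2$,
\[
\|A^k-\one\pi^T\|_\infty\le14\cdot2^{-5q/2}\le\tfrac74\,2^{-q}<\epsilon .
\]
Thus $t_A(\epsilon)\le k$, and it remains to bound $k$.

For $a=0,1$ we have $|G_a|\tau_{\min G_a}\le q\lambda_1$. For $a\ge2$ we have
$|G_a|=2|G_{a-1}|$, so $|G_a|\tau_{\min G_a}\le2\sum_{i\in G_{a-1}}\tau_i$. Such
blocks occur only if $m\ge1$. In that case $d<2r$ and $\sum_{i\le d}\tau_i\le2S$.
Using $h_a\le17\tau_{\min G_a}$, we obtain
\[
k\le2\lambda_1+85\sum_{a=0}^{m+1}|G_a|\tau_{\min G_a}
\le2\lambda_1+85(2q\lambda_1+4S)\le171q\lambda_1+340S .
\]
As $q\le3\log_2(1/\epsilon)$, this proves the bound on $t_A(\epsilon)$. For
$\epsilon=1/2$ we have $q=2$, and so $t_A\le682S$.

\medskip\noindent\textbf{The lower bound in Theorem~\ref{main}.}
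This is the trace estimate of~\cite{srd}, with an explicit constant.
By~\eqref{dob}, $\|B^k\|_1\le2^{-\lfloor k/t_A\rfloor}$. Since $\|Qe_j\|_1\le2$,
\[
\trace P(QA)=1+\sum_{j=1}^n\sum_{k\ge0}\|B^kQe_j\|_2^2
\le1+\frac{16}3\,nt_A\le6nt_A .
\]

\medskip\noindent\textbf{The outer bounds in Theorem~\ref{weighted}.}
The matrix $\tilde A$ represents $A-\one\pi^T$ on $L^2(\pi)$, so
$\|\tilde A\|_2\le1$. Hence $\sigma_i(\tilde A^j)$ is nonincreasing in $j$. The
triangle inequality for Ky Fan norms and~\eqref{weyl} give, for $1\le s\le n$ and
$k\ge1$,
\begin{equation}\label{kyfan}
\sum_{i\le s}\lambda_i^\pi\le\sum_{j\ge0}\sum_{i\le s}\sigma_i(\tilde A^j)^2
\le k\sum_{j\ge0}\sum_{i\le s}\sigma_i(\tilde A^{kj})^2
\le\sum_{i\le s}\frac k{1-\sigma_i(\tilde A^k)^2}.
\end{equation}
The choice $s=r_\pi$ proves the last inequality of the theorem.

Finally, $A^{2t_A}-\one\pi^T=(A^{t_A}-\one\pi^T)^2$ has norm at most $1/4$ on
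$L^\infty$ and at most $2$ on $L^1(\pi)$. The Riesz--Thorin theorem gives
$\sigma_1(\tilde A^{2t_A})^2\le1/2$. Taking $s=1$ and $k=2t_A$
in~\eqref{kyfan} yields $\lambda_1^\pi\le4t_A$. \qed

\end{document}
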